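# Self-adjoint García's transformations over symmetric cones: characterization of the $\mathbf T$- and $\mathbf Q_0$-properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** López, López and Ramírez extended García's class $\mathbf G$ and the classes $\mathbf T$ and $\mathbf F_2$ to linear complementarity problems over symmetric cones, where they serve as sufficient conditions. We determine what $\mathbf T$ and $\mathbf F_2$ characterize when the transformation is self-adjoint. Such a transformation is in $\mathbf F_2$ exactly when all strictly feasible problems have bounded solution sets. It is in $\mathbf T$ exactly when it is in $\mathbf G$ and all strictly feasible problems are solvable. We then characterize the self-adjoint García's transformations for which every feasible problem is solvable. On simple Euclidean Jordan algebras we classify them by an explicit normal form. In particular, their homogeneous solutions either include a primitive idempotent or form at most one ray.

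**Key words:** Euclidean Jordan algebra, linear complementarity problem, $\mathbf T$-property, $\mathbf Q_0$-transformation, García's transformation, copositivity.

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$. For a linear transformation $L$ on $\mathbb V$ and $q\in\mathbb V$, the symmetric cone linear complementarity problem asks for $x$ such that
$$x\in\mathcal K,\qquad Lx+q\in\mathcal K,\qquad \langle Lx+q,x\rangle=0. \tag{1}$$
We denote its solution set by $\mathrm{SOL}(L,\mathcal K,q)$. We call $q$ *solvable* if this set is nonempty, and *feasible* if some $x$ satisfies the two inclusions. We call $q$ *strictly feasible* if they can be satisfied with $\operatorname{int}\mathcal K$ in place of $\mathcal K$. The class $\mathbf Q$ consists of the $L$ for which every $q$ is solvable, and $\mathbf Q_b$ requires bounded solution sets as well. The class $\mathbf Q_0$ requires only that every feasible $q$ be solvable.

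To compare $\mathbf Q$ with $\mathbf Q_b$, López, López and Ramírez [1] carried three classes over to this setting: García's class $\mathbf G$ [2], their own class $\mathbf F_2$ [3], and the class $\mathbf T$ of Aganagić and Cottle [4]. The last one was originally designed for another purpose. A matrix with nonnegative principal minors is in $\mathbf Q_0$ exactly when all its principal pivot transforms have property T [4]. This link with $\mathbf Q_0$ breaks on nonpolyhedral cones, where monotone transformations are in $\mathbf T$ [1, Proposition 3.12] but need not be in $\mathbf Q_0$. We therefore ask: *which solvability property does $\mathbf T$ express on a symmetric cone, and how far is it from $\mathbf Q_0$?*

We answer this for self-adjoint $L$, without assuming monotonicity.

- $L\in\mathbf F_2$ if and only if every strictly feasible problem has a bounded, possibly empty, solution set (Theorem 3.2).
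- $L\in\mathbf T$ if and only if $L\in\mathbf G$ and every strictly feasible problem is solvable (Theorem 3.4).
- $L\in\mathbf G\cap\mathbf Q_0$ if and only if $L\in\mathbf T$ and a linear inclusion between images of Peirce spaces holds at each homogeneous solution (Theorem 4.3).
- If $\mathbb V$ is simple, the members of $\mathbf G\cap\mathbf Q_0$ have an explicit normal form (Theorem 4.5).

The last item is our main result. On the orthant every positive semidefinite matrix is in $\mathbf Q_0$, so any linear section of the cone can be the set of homogeneous solutions. On a simple algebra this set must be the preimage of at most one ray under a Peirce projection.

The closest earlier results are as follows. On the orthant, Lemke [5] proved that copositive-plus matrices are in $\mathbf Q_0$. Gowda [6] proved that symmetric copositive $\mathbf Q$-matrices are strictly copositive, and Murthy and Parthasarathy [7] characterized the nonnegative and the symmetric copositive $\mathbf Q_0$-matrices. Gowda and Seidman [8] showed that Lemke's conclusion holds only on polyhedral cones. Theorem 3.4 is a converse to the strictly feasible form of Lemke's theorem, and it contains Gowda's theorem.

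On nonpolyhedral cones, the exact results that we know concern special families. They include pseudomonotone problems on a second-order cone [9], the $\mathbf Q$-property of rank-one transformations [10], and the $\mathbf Q_0$-property of $X\mapsto AXA^\top$ with $A$ of rank one [11]. Our Peirce space condition is modelled on Pataki's criteria for closed linear images of cones and for well-behaved semidefinite systems [12, 13].

Section 2 collects the preliminaries. Section 3 treats $\mathbf F_2$ and $\mathbf T$. Section 4 treats $\mathbf Q_0$ and applies the results to the four families of examples in [1].

## 2. Preliminaries

### 2.1. Review of Euclidean Jordan algebras

Let $e$ be the unit of $\mathbb V$ and $r$ its rank. We write $L_ax=a\circ x$ and $P_a=2L_a^2-L_{a^2}$. For an idempotent $c$ put $\bar c=e-c$ and
$$\mathbb V(c)=\{x:c\circ x=x\},\qquad \mathbb V_{1/2}(c)=\{x:c\circ x=\tfrac12x\},$$
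$$\mathcal K(c)=\mathcal K\cap\mathbb V(c),\qquad \mathbb W(c)=\mathbb V(c)\oplus\mathbb V_{1/2}(c).$$
If $v\in\mathcal K$ has spectral decomposition $\sum\lambda_ie_i$, its *support* is $\sum_{\lambda_i>0}e_i$, and its *rank* is the number of positive $\lambda_i$. Relative interiors are denoted by $\operatorname{ri}$. The following facts are standard; see [14, Chapters II–IV] and [15].

**Proposition 2.1.** *Let $c$ be an idempotent.*

(a) *The sum $\mathbb V=\mathbb V(c)\oplus\mathbb V_{1/2}(c)\oplus\mathbb V(\bar c)$ is orthogonal. The space $\mathbb V(c)$ is a Euclidean Jordan algebra with cone $\mathcal K(c)$. The orthogonal projection onto it is $P_c$, and $P_c(\operatorname{int}\mathcal K)\subseteq\operatorname{ri}\mathcal K(c)$.*

(b) *An element $v\in\mathcal K$ has support $c$ if and only if $v\in\operatorname{ri}\mathcal K(c)$. In this case $\mathcal K\cap v^\perp=\mathcal K(\bar c)$ and $P_v(\mathbb V)=\mathbb V(c)$.*

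(c) *For all $a,x$ we have $P_a(\mathcal K)\subseteq\mathcal K$ and $P_{P_ax}=P_aP_xP_a$.*

(d) *Let $\mathbb V$ be simple. Then its primitive idempotents form a compact connected set, and $\mathbb V(c)$ is simple for $c\ne0$. The off-diagonal Peirce spaces $\mathbb V_{ij}$ of all Jordan frames have a common dimension $\delta\ge1$. Thus, if $c$ has rank $k$,*
$$\dim\mathbb V(c)=k+\tfrac12\delta k(k-1),\qquad \dim\mathbb V_{1/2}(c)=\delta k(r-k).$$

**Lemma 2.2.** *If $v\in\mathcal K$ has support $c$ and $P_{\bar c}x\in\operatorname{ri}\mathcal K(\bar c)$, then $x+\rho v\in\mathcal K$ for all large $\rho$.*

*Proof.* Otherwise there are $\rho_j\to\infty$ and unit vectors $z_j\in\mathcal K$ with $\langle x+\rho_jv,z_j\rangle<0$. A cluster point $z$ satisfies $\langle v,z\rangle=0$ and $\langle x,z\rangle\le0$. The first relation gives $z\in\mathcal K(\bar c)\setminus\{0\}$, which contradicts the second. □

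The cone $\mathcal K$ is semialgebraic, being the image of $x\mapsto x^2$. The next statement combines the Tarski–Seidenberg theorem, semialgebraic choice, and the piecewise smoothness of semialgebraic functions of one variable [16].

**Lemma 2.3.** *Let $E\subseteq(0,\infty)\times\mathbb V$ be a semialgebraic set containing points $(t,x)$ with $t$ arbitrarily small. Then there are $t_0>0$ and a $C^1$ curve $x:(0,t_0)\to\mathbb V$ with $(t,x(t))\in E$ for all $t$.*

### 2.2. Review of classes of linear transformations

A transformation $L$ is *copositive* if $\langle Lx,x\rangle\ge0$ on $\mathcal K$, and *strictly copositive* if the inequality is strict for $x\neq0$. A self-adjoint copositive $L$ is *copositive-plus* if $v\in\mathcal K$ and $\langle Lv,v\rangle=0$ imply $Lv=0$. We write $L\in\mathbf R_0$ if $\mathrm{SOL}(L,\mathcal K,0)=\{0\}$.

**Definition 2.4** ([1]).

- $L\in\mathbf G$ if there is $d\in\operatorname{int}\mathcal K$ with $\mathrm{SOL}(L,\mathcal K,\tau d)=\{0\}$ for all $\tau>0$.
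- $L\in\mathbf T$ if the following holds for each nonzero $x\in\mathcal K$ with support $c$. If $Lx=-u+z$ with $u\in\mathcal K(c)$ and $z\in\mathcal K(\bar c)$, then some nonzero $y\in\mathcal K(c)$ satisfies $-L^\top y\in\mathcal K(c)+\mathcal K(\bar c)$ and $\langle y,u\rangle=0$.
- $L\in\mathbf F_2$ if the following holds for each nonzero $x\in\mathcal K$ with support $c$. If $Lx\in\mathcal K(\bar c)$, then some nonzero $y\in\mathcal K(c)$ satisfies $-L^\top y\in\mathcal K(\bar c)$.

In [1] the idempotents $c$ are produced from one Jordan frame by automorphisms. We allow all idempotents. This is the same for simple algebras and for $\mathbb R^n$, and it is how the definition is used in [1, Proposition 3.14].

We have $\mathbf T\subseteq\mathbf F_2$. Indeed, if $u=0$, then $\langle L^\top y,x\rangle=0$ forces the $\mathcal K(c)$-component of $-L^\top y$ to vanish.

**Lemma 2.5.** *Let $L$ be self-adjoint.*

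(a) *If $L$ is copositive, then $\mathrm{SOL}(L,\mathcal K,0)=\{v\in\mathcal K:\langle Lv,v\rangle=0\}$.*

(b) *$L\in\mathbf G$ if and only if $L$ is copositive.*

(c) *If $L\in\mathbf T$, then $L$ is copositive.*

*Proof.* (a) A zero $v\in\mathcal K$ of the quadratic form minimizes it over $\mathcal K$, so $Lv\in\mathcal K$.

(b) If $L$ is copositive, then $x\in\mathcal K$ and $\langle Lx+\tau d,x\rangle=0$ force $x=0$. Otherwise, given $d\in\operatorname{int}\mathcal K$, let $x$ minimize the form over $\{x\in\mathcal K:\langle d,x\rangle=1\}$, with value $-\tau<0$. The first-order condition says that $x\in\mathrm{SOL}(L,\mathcal K,\tau d)$.

(c) Suppose that the form has minimum $-\tau<0$ over the unit vectors of $\mathcal K$, attained at $x$ with support $c$. Part (a), applied to $L+\tau I$, gives $Lx+\tau x\in\mathcal K(\bar c)$. The $\mathbf T$-property with $u=\tau x$ yields a nonzero $y\in\mathcal K(c)$ orthogonal to $x$, which is impossible. □

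Put $\varphi_q(x)=\frac12\langle Lx,x\rangle+\langle q,x\rangle$. For self-adjoint $L$, every minimizer of $\varphi_q$ over $\mathcal K$ solves (1). We shall use the usual recession argument (cf. [17, Section 2.5]).

**Lemma 2.6.** *Let $L$ be self-adjoint, and let $D$ be a closed cone on which $\langle Lx,x\rangle\ge0$. Suppose that $\langle q,u\rangle>0$ for each nonzero $u\in D$ with $\langle Lu,u\rangle=0$. Then $\varphi_q$ has compact sublevel sets in $D$. If $D=\mathcal K$, then $\mathrm{SOL}(L,\mathcal K,q)$ is nonempty and compact.*

*Proof.* A limiting direction $u$ of an unbounded sublevel set would satisfy $\langle Lu,u\rangle=0$ and $\langle q,u\rangle\le0$. For the last assertion, a minimizer is a solution, and every solution has $\varphi_q(x)=-\frac12\langle Lx,x\rangle\le0$. □

## 3. Characterizations of self-adjoint $\mathbf F_2$- and $\mathbf T$-transformations

If $L$ is self-adjoint and $q$ is strictly feasible, then pairing a vector $Lx+q\in\operatorname{int}\mathcal K$ with $v$ gives
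$$\langle q,v\rangle>0\quad\text{for all nonzero }v\in\mathcal K\cap\ker L. \tag{2}$$

### 3.1. The class $\mathbf F_2$

**Lemma 3.1.** *A self-adjoint $L$ is in $\mathbf F_2$ if and only if $\mathrm{SOL}(L,\mathcal K,0)\subseteq\ker L$.*

*Proof.* If the inclusion holds, take $y=x$ in the definition.

Conversely, let $L\in\mathbf F_2$. Suppose that $v\in\mathrm{SOL}(L,\mathcal K,0)\setminus\ker L$, and choose such a $v$ of least rank. Let $c$ be its support. Then $Lv\in\mathcal K(\bar c)$, so there is a nonzero $y\in\mathcal K(c)$ with $-Ly\in\mathcal K(\bar c)$. Choose $t>0$ so that $v'=v-ty$ lies on the relative boundary of $\mathcal K(c)$. Then $Lv'=Lv-tLy$ is a nonzero element of $\mathcal K(\bar c)$. Hence $v'\in\mathrm{SOL}(L,\mathcal K,0)\setminus\ker L$ has smaller rank than $v$, a contradiction. □

The next two proofs differentiate along a semialgebraic curve, a device familiar from Sard-type theorems [18]. If $x(t)$ and $y(t)$ are $C^1$ curves in a cone and in its dual, with $\langle x(t),y(t)\rangle=0$, then
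$$\langle x(t),y'(t)\rangle=0. \tag{3}$$
This holds because $s\mapsto\langle x(t),y(s)\rangle$ is minimal at $s=t$.

**Theorem 3.2.** *A self-adjoint $L$ is in $\mathbf F_2$ if and only if $\mathrm{SOL}(L,\mathcal K,q)$ is bounded for every strictly feasible $q$.*

*Proof.* ($\Rightarrow$) Suppose that $\mathrm{SOL}(L,\mathcal K,q)$ is unbounded. Lemma 2.3 gives a $C^1$ curve of solutions with $\|x(t)\|\ge1/t$. By (3), $\langle x,Lx'\rangle=0$. Hence $\langle q,x\rangle=-\langle Lx,x\rangle$ is constant along the curve.

Let $v$ be a cluster point of $x(t)/\|x(t)\|$ as $t\downarrow0$. Then $v\in\mathrm{SOL}(L,\mathcal K,0)$ and $\langle q,v\rangle=0$. By Lemma 3.1 and (2), $q$ is not strictly feasible.

($\Leftarrow$) Let $x\in\mathcal K\setminus\{0\}$ have support $c$, with $Lx\in\mathcal K(\bar c)$. Put $q=\bar c-Lx$. Then $sx$ is a solution for every $s\ge1$. So $q$ lies outside the open convex cone $\operatorname{int}\mathcal K-L(\operatorname{int}\mathcal K)$ of strictly feasible vectors. Separation gives a nonzero $y\in\mathcal K$ with $-Ly\in\mathcal K$ and
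$$0\ge\langle y,q\rangle=\langle y,\bar c\rangle+\langle -Ly,x\rangle .$$
Both terms on the right are nonnegative, so both vanish. Thus $y\in\mathcal K(c)$ and $-Ly\in\mathcal K(\bar c)$. □

### 3.2. The class $\mathbf T$

The following lemma produces unsolvable problems near $Lv$, for any nonzero homogeneous solution $v$. We state it for a general cone $C$, for which (1) is read with $x\in C$ and $Lx+q\in C^*$.

**Lemma 3.3.** *Let $C$ be a closed convex semialgebraic cone, and let $L$ be self-adjoint and copositive on $C$. Suppose that $v\in C$, $\langle Lv,v\rangle=0$ and $\langle h,v\rangle>0$. Then $\mathrm{SOL}(L,C,Lv-th)=\emptyset$ for all sufficiently small $t>0$.*

*Proof.* Otherwise Lemma 2.3 gives a $C^1$ curve $x(t)\in\mathrm{SOL}(L,C,Lv-th)$, $0<t<t_0$. Put
$$y=Lx+Lv-th,\qquad \gamma=\langle Lx,x\rangle\ge0,\qquad \beta=\langle h,v\rangle>0.$$
From (3), from $\langle x,y\rangle=0$, and from $\langle v,y\rangle\ge0$ we obtain, respectively,
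$$\gamma'=2\langle h,x\rangle,\qquad t\langle h,x\rangle=\gamma+\langle Lv,x\rangle,\qquad \langle Lv,x\rangle\ge\beta t .$$
Therefore
$$\frac{d}{dt}\,\frac{\gamma+2\beta t}{t^2}=\frac{t\gamma'-2\gamma-2\beta t}{t^3}\ge0 .$$
So $(\gamma+2\beta t)/t^2$ is bounded above as $t\downarrow0$. But it is at least $2\beta/t$, a contradiction. □

**Theorem 3.4.** *For a self-adjoint $L$ the following are equivalent:*

(a) *$L\in\mathbf T$;*

(b) *$L\in\mathbf G\cap\mathbf F_2$;*

(c) *$L$ is copositive-plus;*

(d) *$L\in\mathbf G$, and $\mathrm{SOL}(L,\mathcal K,q)$ is nonempty and compact for every strictly feasible $q$;*

(e) *$L\in\mathbf G$, and every strictly feasible $q$ is solvable;*

(f) *$L\in\mathbf G$, and Lebesgue almost every feasible $q$ is solvable.*

*Proof.* The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) follow from $\mathbf T\subseteq\mathbf F_2$ and Lemmas 2.5 and 3.1.

(c)$\Rightarrow$(a). With the notation of Definition 2.4, $0\le\langle Lx,x\rangle=-\langle u,x\rangle\le0$. Hence $u=0$ and $Lx=0$, and we can take $y=x$.

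(c)$\Rightarrow$(d)$\Rightarrow$(e). Use (2) and Lemmas 2.5 and 2.6.

(e)$\Rightarrow$(f). The strictly feasible vectors form an open convex set that is dense in the set of feasible vectors. Its boundary has measure zero.

(f)$\Rightarrow$(c). By Lemma 2.5, $L$ is copositive. Suppose that $v\in\mathrm{SOL}(L,\mathcal K,0)$ and $Lv\ne0$. Consider the open cone
$$H=\{h=Lu-z:\ u,z\in\operatorname{int}\mathcal K,\ \langle h,v\rangle>0\}.$$
It is nonempty, because $\langle Lu,v\rangle=\langle u,Lv\rangle>0$ and $z$ may be taken small.

For $h=Lu-z\in H$ and $t>0$, the vector $q=Lv-th$ is strictly feasible, since $L(tu)+q=Lv+tz\in\operatorname{int}\mathcal K$. By Lemma 3.3 it is unsolvable when $t$ is small. The set of feasible unsolvable vectors is semialgebraic, hence measurable. Integration in polar coordinates centred at $Lv$ shows that it has positive measure, contrary to (f). □

In particular, Gowda's theorem [6] holds on every symmetric cone.

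**Corollary 3.5.** *For a self-adjoint $L\in\mathbf G$, the properties $\mathbf Q$, $\mathbf Q_b$ and $\mathbf R_0$ are equivalent.*

*Proof.* Lemma 3.3 with $h=v$ gives $\mathbf Q\Rightarrow\mathbf R_0$, and Lemma 2.6 gives $\mathbf R_0\Rightarrow\mathbf Q_b$. □

The next examples show that the hypotheses are needed.

**Example 3.1.** On $\mathbb R^3_+$ take
$$M=\begin{pmatrix}0&-1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad q=(1,-2,1)^\top .$$
Back substitution shows that $M\in\mathbf G$. The premise of the $\mathbf T$-property holds only for positive multiples $x$ of $(1,0,0)^\top$, and then $y=x$ works. The point $(1,\frac12,2)^\top$ shows that $q$ is strictly feasible. However, complementarity forces $x_3=0$ and $x_2=2$, which violates the first inequality.

In the other direction, the copositive $\mathbf Q$-matrix outside $\mathbf R_0$ found in [19] satisfies (e). It does not satisfy (a), because $\mathbf T\cap\mathbf Q\subseteq\mathbf R_0$ [1, Section 3]. Thus neither of (a) and (e) implies the other without self-adjointness.

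Finally, $M=(-1)$ shows that $\mathbf G$ cannot be omitted from (d)–(f).

**Example 3.2.** Lemma 3.3 fails for general proper cones. Let $E=\{0\}\cup\{\pm2^{-j}:j\ge0\}$ and $p(s)=(1,s,s^2)$, and let $C\subset\mathbb R^3$ be the conic hull of $p(E)$. Put $L(x_0,x_1,x_2)=(16x_2,-30x_1,16x_0)$. Then
$$k(s,t):=\langle Lp(s),p(t)\rangle=s^2+t^2+15(s-t)^2 .$$
So $L$ is self-adjoint and copositive on $C$, and $p(0)$ is a zero of its form. Moreover $k(s,t)\ge4(s^2+t^2)$ for distinct $s,t\in E$.

Nevertheless every $q$ is solvable. Write $q(s)=\langle q,p(s)\rangle$ and $E_-=\{s\in E:q(s)<0\}$.

If $E_-$ is finite, then $0\notin E_-$, so the matrix $(k(s,t))_{s,t\in E_-}$ is positive. The ordinary complementarity problem with this matrix and the vector $(q(s))_{s\in E_-}$ therefore has a solution $\xi$. Since $k\ge0$, the point $\sum\xi_sp(s)$ solves the problem over $C$.

If $E_-$ is infinite, choose a nonzero $s\in E_-$ so small that $|q_0|+|q_1s|+|q_2|s^2\le2|q(s)|$. Then $|q(t)|\le2|q(s)|(1+t^2/s^2)$ for all $t$. For $x=|q(s)|\,p(s)/(2s^2)$ we get $\langle Lx+q,p(t)\rangle\ge0$ on $E$, with equality at $t=s$. So $x$ is a solution.

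## 4. Characterizations of self-adjoint García's $\mathbf Q_0$-transformations

### 4.1. Arbitrary algebras

**Definition 4.1.** A subspace $N\subseteq\mathbb V$ is *saturated* if $\mathbb V_{1/2}(c)\subseteq N+\mathbb V(c)$ whenever $c$ is the support of an element of $N\cap\mathcal K$.

For $N=\ker L$ the inclusion reads
$$L(\mathbb V_{1/2}(c))\subseteq L(\mathbb V(c)). \tag{4}$$
If $N$ is saturated and $g$ is an idempotent, then $N\cap\mathbb V(g)$ is saturated in the algebra $\mathbb V(g)$. Indeed, if $b=n+a$ with $b\in\mathbb V(g)$ and $a\in\mathbb V(c)\subseteq\mathbb V(g)$, then $n\in\mathbb V(g)$.

**Lemma 4.2.** *Let $L$ be self-adjoint and copositive, and let $v\in\mathcal K\cap\ker L$ have support $c$.*

(a) *$\langle Lx,x\rangle\ge0$ for all $x\in\mathcal K+\mathbb W(c)$.*

(b) *If $x\in\mathbb W(c)$ and $\langle Lx,x\rangle=0$, then $Lx=0$.*

*Proof.* (a) For $\varepsilon>0$, Lemma 2.2 gives $x+\varepsilon e+\rho v\in\mathcal K$ for large $\rho$. The value of the form at this point does not depend on $\rho$. Now let $\varepsilon\downarrow0$.

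(b) For $z\in\mathcal K$, part (a) gives $\langle Lz,z\rangle+2s\langle Lx,z\rangle\ge0$ for all real $s$. Hence $Lx$ is orthogonal to $\mathcal K$. □

**Theorem 4.3.** *A self-adjoint $L$ belongs to $\mathbf G\cap\mathbf Q_0$ if and only if $L\in\mathbf T$ and $\ker L$ is saturated.*

*Proof.* ($\Rightarrow$) Theorem 3.4 gives $L\in\mathbf T$. Let $v\in\mathcal K\cap\ker L$ have support $c$, and let $b\in\mathbb V_{1/2}(c)$. We construct a feasible problem whose solutions $x$ satisfy $x\in\mathbb V(c)$ and $Lx=Lb$.

Let $\Pi$ be the orthogonal projection onto $\mathbb W(c)$. By Lemma 4.2(b), the kernel of the self-adjoint map $\Pi L|_{\mathbb W(c)}$ lies in $\ker L$. It is therefore orthogonal to $\Pi L\bar c$, so $\Pi L\bar c$ lies in the range of this map. Thus there is $x_0\in\bar c+\mathbb W(c)$ with $Lx_0\in\mathbb V(\bar c)$.

Choose $t>0$ with $Lx_0+t\bar c\in\mathcal K$, and put
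$$q=t\bar c-Lb .$$
By Lemma 2.2, $x_0+b+\rho v\in\mathcal K$ for large $\rho$. Moreover $L(x_0+b+\rho v)+q=Lx_0+t\bar c\in\mathcal K$. So $q$ is feasible and has a solution $x$.

The vector $y=L(x-b)+t\bar c\in\mathcal K$ is orthogonal to $v$. Hence $y\in\mathbb V(\bar c)$ and $\langle y,b\rangle=0$. Consequently
$$0=\langle y,x-b\rangle=\langle L(x-b),x-b\rangle+t\langle\bar c,x\rangle .$$
Both terms are nonnegative, the first by Lemma 4.2(a). Vanishing of the second gives $x\in\mathcal K(c)$. Vanishing of the first then gives $Lb=Lx$, by Lemma 4.2(b). This proves (4).

($\Leftarrow$) By Theorem 3.4, $L$ is copositive-plus and belongs to $\mathbf G$. Let $q$ be feasible, with $\hat x\in\mathcal K$ and $y=L\hat x+q\in\mathcal K$. The functionals $\langle q,\cdot\rangle$ and $\langle y,\cdot\rangle$ agree on $\ker L$. Put $M=\ker L\cap q^\perp$. We first show that $\mathcal K+M$ is closed (cf. [12]).

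Take $v\in\operatorname{ri}(M\cap\mathcal K)$, with support $c$. The functional $\langle\bar c,\cdot\rangle$ is nonnegative on $M\cap\mathcal K$ and vanishes at $v$. Hence $M\cap\mathcal K\subseteq\mathcal K(c)$.

Since $\langle y,v\rangle=0$, the vector $y$ is orthogonal to $\mathbb W(c)$. So $\ker L\cap\mathbb W(c)\subseteq M$, and saturation gives $\mathbb W(c)\subseteq M+\mathbb V(c)$. Also $\mathbb V(c)=\mathcal K(c)-\mathbb R_+v\subseteq\mathcal K+M$. The convex cone $\mathcal K+M$ therefore contains $\mathbb W(c)$, and
$$\mathcal K+M=\mathbb W(c)\oplus\big(\mathcal K(\bar c)+P_{\bar c}M\big).$$
If $z\in\mathcal K(\bar c)\cap P_{\bar c}M$, then $z\in M+\mathbb W(c)$, so $z+a\in M$ for some $a\in\mathbb V(c)$. For large $\rho$ we get $z+a+\rho v\in M\cap\mathcal K\subseteq\mathbb V(c)$, whence $z=0$. A closed convex cone and a subspace that meet only at $0$ have a closed sum. Thus $\mathcal K+M$ is closed.

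Now let $D=(\mathcal K+M)\cap M^\perp$. The quadratic form and $\varphi_q$ are invariant under translation by $M$. So the form is nonnegative on $D$, and $\varphi_q(D)=\varphi_q(\mathcal K)$.

Let $u=x+m\in D\setminus\{0\}$, with $x\in\mathcal K$ and $m\in M$, be a zero of the form. Then $x\in\ker L\setminus M$, so $\langle q,u\rangle=\langle y,x\rangle>0$. By Lemma 2.6, $\varphi_q$ attains its minimum on $D$, and hence on $\mathcal K$. A minimizer solves (1). □

### 4.2. Simple algebras

In the algebra $\mathbb R^n$ every subspace is saturated, because $\mathbb V_{1/2}(c)=\{0\}$. In a simple algebra saturation is very restrictive. The proof combines a dimension count with a topological step, in the spirit of Barvinok's rank bound [20].

**Proposition 4.4.** *Let $\mathbb V$ be simple, and let $N$ be a saturated subspace containing no primitive idempotent. Then $N\cap\mathcal K$ is $\{0\}$ or a ray.*

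*Proof.* Suppose not.

*Step 1: reduction.* Choose an idempotent $g$ of least rank such that $N\cap\mathcal K(g)$ contains two linearly independent vectors. Replacing $\mathbb V$ by $\mathbb V(g)$ and $N$ by $N\cap\mathbb V(g)$, we may assume that $g=e$.

Let $u$ be the sum of the two vectors. Both lie in $\mathcal K(c_u)$, where $c_u$ is the support of $u$. By minimality, $u\in\operatorname{int}\mathcal K$. Since $\dim N\ge2$ and $\mathcal K$ contains no line, $N$ also contains nonzero boundary points of $\mathcal K$.

Let $v$ be any such point, with support $c$ and rank $k$. Then $2\le k\le r-1$, so $r\geq3$. By minimality $N\cap\mathcal K(c)$ is a ray. As $v\in\operatorname{ri}\mathcal K(c)$, it follows that
$$N\cap\mathbb V(c)=\mathbb Rv. \tag{5}$$
By saturation, $N\cap\mathbb W(c)$ projects onto $\mathbb V_{1/2}(c)$, and the kernel of this projection is $\mathbb Rv$. Since $u\notin\mathbb W(c)$,
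$$\dim N\ge2+\delta k(r-k). \tag{6}$$
Equality holds if $k=r-1$, because $\mathbb W(c)$ is then a hyperplane.

*Step 2: every nonzero point of $N\cap\partial\mathcal K$ has rank $r-1$.* We first produce one point of this rank. Keep $v,c,k$ as above, and put $z=P_{\bar c}u\in\operatorname{ri}\mathcal K(\bar c)$. Let $\lambda p$ be one term of a spectral decomposition of $z$ in $\mathbb V(\bar c)$. By simplicity there is a nonzero $b\in\mathbb V_{1/2}(c)\cap\mathbb V(c+p)$.

By saturation, $N$ contains elements $a+z$ and $a'+b$ with $a,a'\in\mathbb V(c)$. After adding multiples of $v$, we may assume that $a,a'\in\operatorname{ri}\mathcal K(c)$. Then $a+z\in\operatorname{int}\mathcal K$. On the other hand $a'+b\notin\mathcal K$, since it is orthogonal to $\bar c$ but does not lie in $\mathbb V(c)$. Hence, for some $t>0$,
$$x=a'+b+t(a+z)\in N\cap\partial\mathcal K .$$
Write $x=x'+t(z-\lambda p)$, where $x'=P_{c+p}x\in\mathcal K(c+p)$. The second summand has support $\bar c-p$, of rank $r-k-1$.

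The operator $P_cP_{x'}P_c=P_{a'+ta}$ has range $\mathbb V(c)$, so $\dim P_{x'}(\mathbb V)\ge\dim\mathbb V(c)$. By Proposition 2.1(b) and (d), $x'$ has rank at least $k$. Thus the boundary point $x$ has rank $r-1$.

The equality case of (6) now gives
$$\dim N=2+\delta(r-1). \tag{7}$$
For an arbitrary nonzero boundary point, (6) becomes $(k-1)(r-1-k)\le0$. Since $k\ge2$, we get $k=r-1$.

*Step 3: every nonzero element of $N$ with a zero eigenvalue is, up to sign, an element of $\mathcal K$ of rank $r-1$.* Let $\mathcal P$ be the set of primitive idempotents, and put
$$\mathcal P_0=\{p\in\mathcal P:N\cap\mathcal K(\bar p)\ne\{0\}\}.$$
This set is nonempty, and it is closed by compactness of the unit sphere. For $p\in\mathcal P_0$, Step 2 and (5) give $N\cap\mathbb V(\bar p)=\mathbb Rv_p$, where $v_p\in\mathcal K$ is a unit vector of rank $r-1$.

To see that $\mathcal P_0$ is open in $\mathcal P$, let $p_j\in\mathcal P$ converge to $p\in\mathcal P_0$. The space $\mathbb V(\bar p_j)$ has codimension $1+\delta(r-1)$, so by (7) it contains a unit vector $v_j\in N$. Every cluster point of $(v_j)$ lies in $N\cap\mathbb V(\bar p)$. After changing signs, we may therefore assume that $v_j\to v_p$.

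For large $j$, the element $v_j$ has $r-1$ positive eigenvalues. Its remaining eigenvalue is zero, because $v_j\in\mathbb V(\bar p_j)$. Hence $v_j\in\mathcal K$ and $p_j\in\mathcal P_0$.

Since $\mathcal P$ is connected, $\mathcal P_0=\mathcal P$. An element with a zero eigenvalue lies in some $\mathbb V(\bar p)$, so the claim follows.

*Step 4: contradiction.* Let $v\in N\cap\partial\mathcal K$ be nonzero. The second smallest eigenvalue of $v-tu$ is positive at $t=0$ and negative for large $t$. So it vanishes at some $t>0$. We have $v-tu\notin\mathcal K$, since otherwise $v$ would be an interior point. Thus $v-tu$ has exactly one negative eigenvalue. By Step 3 it has $r-1\ge2$ negative eigenvalues, a contradiction. □

We can now state the classification.

**Theorem 4.5.** *Let $\mathbb V$ be simple and let $L$ be self-adjoint. Then $L\in\mathbf G\cap\mathbf Q_0$ if and only if*
$$\langle Lx,x\rangle=\|AP_{c+f}\,x\|^2+\langle SP_fx,P_fx\rangle\qquad(x\in\mathbb V), \tag{8}$$
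*where*

(i) *$c$ and $f$ are orthogonal idempotents, either of which may be zero;*

(ii) *$S$ is a self-adjoint, strictly copositive transformation of the algebra $\mathbb V(f)$;*

(iii) *$A$ is a linear map from $\mathbb V(c+f)$ to a Euclidean space, with $A(\mathbb V(c+f))=A(\mathbb V(c))$ and $\ker A\cap\mathbb V(c)=\mathbb Rw$ for some $w\in\operatorname{ri}\mathcal K(c)$.*

*In this case*
$$\mathrm{SOL}(L,\mathcal K,0)=\{v\in\mathcal K:P_{c+f}\,v\in\mathbb R_+w\}. \tag{9}$$
*In particular, this set contains a primitive idempotent or is at most one ray.*

*Proof.* ($\Rightarrow$) By Theorems 3.4 and 4.3, $L$ is copositive-plus and $N=\ker L$ is saturated. Choose an idempotent $g$ of least rank with $L(\mathbb V)\subseteq\mathbb V(g)$. Self-adjointness gives $L=P_gLP_g$.

Suppose that $N\cap\mathbb V(g)$ contains a primitive idempotent $p$. Then $\mathbb V(p)=\mathbb Rp\subseteq N$, and saturation gives $\mathbb W(p)\subseteq N$. Hence
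$$L(\mathbb V)\subseteq\mathbb V(g)\cap\mathbb V(\bar p)=\mathbb V(g-p),$$
contrary to the choice of $g$.

By Proposition 4.4, $N\cap\mathcal K(g)=\mathbb R_+w$ for some $w$, possibly zero. Let $c$ be the support of $w$, and put $f=g-c$. As in (5), $N\cap\mathbb V(c)=\mathbb Rw$.

By Lemma 4.2 the form is positive definite on $U=\mathbb V(c)\cap w^\perp$. So there is a unique linear map $\pi:\mathbb V(g)\to U$ such that $L(x-\pi x)$ is orthogonal to $U$ for all $x$. Then
$$\langle Lx,x\rangle=\langle L\pi x,\pi x\rangle+\langle L(x-\pi x),x-\pi x\rangle\qquad(x\in\mathbb V(g)). \tag{10}$$
Let $A$ be the map $\pi$, with its target $U$ carrying the inner product $\langle L\cdot,\cdot\rangle$. Then (iii) holds, and the first term in (10) is $\|Ax\|^2$.

If $x\in\mathbb V(g)$ and $P_fx=0$, then $x\in\mathbb W(c)\subseteq N+U$, so $x-\pi x\in N$. The second term in (10) therefore depends only on $P_fx$. Write it as $\langle SP_fx,P_fx\rangle$, with $S$ self-adjoint.

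For nonzero $z\in\mathcal K(f)$ and large $\rho$, the point $z-\pi z+\rho w$ lies in $\mathcal K(g)\setminus\mathbb R_+w$. The form is positive there, and its value is $\langle Sz,z\rangle$. This proves (ii).

($\Leftarrow$) Put $g=c+f$. Then $L=P_gA^\top AP_g+P_fSP_f$ is copositive. A point $v\in\mathcal K$ is a zero of the form exactly when $P_fv=0$ and $AP_gv=0$. These equations imply $Lv=0$, so $L\in\mathbf T$. The first of them says that $P_gv\in\mathcal K(c)$. Together with (iii), this proves (9).

It remains to check saturation. Let $v$ belong to the set (9), with support $c_v$, and let $b\in\mathbb V_{1/2}(c_v)$. Since $\langle f,v\rangle=0$, we have $\mathbb V(f)\subseteq\mathbb V(\bar c_v)$. Thus $P_f$ vanishes on $\mathbb W(c_v)$. If $P_gv=0$, the same argument applies to $P_g$, and $Lb=0$.

Otherwise $P_gv$ has support $c$, and Proposition 2.1 gives
$$P_g(\mathbb V(c_v))=P_gP_v(\mathbb V)\supseteq P_gP_vP_g(\mathbb V)=P_{P_gv}(\mathbb V)=\mathbb V(c).$$
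By (iii) there is $a\in\mathbb V(c_v)$ with $AP_ga=AP_gb$. Hence $La=Lb$, and Theorem 4.3 applies.

Finally, if $g=e$, the set (9) is $\mathbb R_+w$. If $g\ne e$, it contains every primitive idempotent of $\mathbb V(\bar g)$. □

### 4.3. Examples of transformations

Sufficient conditions for the following four families to lie in $\mathbf T$ and $\mathbf G$ are given in [1]. We obtain exact ones. Let $\mathbb V$ be simple, of rank $r\ge2$, with the trace inner product. Let $a=\sum\lambda_ie_i$ be a spectral decomposition. By (4), if a self-adjoint $L\in\mathbf G\cap\mathbf Q_0$ annihilates $e_i$, then it annihilates every $\mathbb V_{ij}$.

1. **Lyapunov transformation.** $L_a$ multiplies $\mathbb V_{ij}$ by $(\lambda_i+\lambda_j)/2$. Hence $L_a\in\mathbf G\iff L_a\in\mathbf T\iff a\in\mathcal K$. For such $a$, we have $L_a\in\mathbf Q_0$ if and only if $a=0$ or $a\in\operatorname{int}\mathcal K$.

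2. **Quadratic representation.** $P_a$ preserves $\mathcal K$, so it is always in $\mathbf G$. It multiplies $\mathbb V_{ij}$ by $\lambda_i\lambda_j$. If $a\in\mathcal K\cup(-\mathcal K)$, it has the form (8), with $c=0$ and $f$ the support of $a^2$.

   If $\lambda_i>0>\lambda_j$, choose $b\in\mathbb V_{ij}$ with $b^2=e_i+e_j$, and put $v=|\lambda_j|e_i+\lambda_ie_j+\sqrt{\lambda_i|\lambda_j|}\,b$. Then $v$ is a positive multiple of $v^2$, and $\langle P_av,v\rangle=0$, while $P_av\ne0$. Therefore
   $$P_a\in\mathbf Q_0\iff P_a\in\mathbf T\iff a\in\mathcal K\cup(-\mathcal K).$$
   Thus, for a symmetric matrix $A$ of any rank, $X\mapsto AXA$ is in $\mathbf Q_0$ exactly when $A$ is semidefinite. The rank-one case and one indefinite example appear in [11, Theorem 4.3 and Example 4.2].

3. **Stein transformation.** $S_a=I-P_a$ multiplies $\mathbb V_{ij}$ by $1-\lambda_i\lambda_j$. Hence $S_a\in\mathbf G\iff S_a\in\mathbf T\iff\max|\lambda_i|\le1$. For such $a$, we have $S_a\in\mathbf Q_0$ if and only if $\max|\lambda_i|<1$ or $a=\pm e$.

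4. **Relaxation transformation.** Let $A$ be a symmetric $r\times r$ matrix. The map $R_A$ applies $A$ to the vector $\xi$ of diagonal Peirce coordinates of $x$ and fixes the off-diagonal components $x_{ij}$. Thus
   $$\langle R_Ax,x\rangle=\xi^\top A\xi+\sum_{i<j}\|x_{ij}\|^2 .$$
   So $R_A\in\mathbf G$ exactly when $A$ is copositive, and $R_A\in\mathbf T$ exactly when $A$ is copositive-plus.

   For copositive $A$, we have $R_A\in\mathbf Q_0$ if and only if every nonzero $\xi\ge0$ with $\xi^\top A\xi=0$ has all entries positive. Indeed, a positive zero satisfies $A\xi=0$ and has support $e$, so (4) is trivial. At any other nonzero zero, with support $c$, the map $R_A$ is the identity on $\mathbb V_{1/2}(c)\ne\{0\}$. It sends $\mathbb V(c)$ into $\mathbb V(c)\oplus\mathbb V(\bar c)$, so (4) fails.

**Remark 4.6.** For a nonzero $a\in\partial\mathcal K$, the monotone transformation $L_a$ has a feasible unsolvable $q$. This $q$ belongs to the dual cone of $\mathrm{SOL}(L_a,\mathcal K,0)$. Hence [1, Theorem 4.6(a)] needs an additional hypothesis on these cones, in line with [8]. We have not used that theorem.
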